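\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Convergence of the fixed step size preconditioned\\
eigensolver from a single test vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The basic preconditioned solver for a symmetric positive definite matrix
eigenvalue problem is the gradient iteration with a fixed step size. Suppose
that the preconditioner, which need not be symmetric, approximates the inverse
with an error $\gamma<1$ in the energy norm. A sharp bound of Knyazev and
Neymeyr then controls the progress of the Rayleigh quotient between two
consecutive eigenvalues, independently of the matrix size. The proofs known to
us, including the short one of Argentati, Knyazev, Neymeyr, Ovtchinnikov, and
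Zhou based on Karush--Kuhn--Tucker theory, show that the slowest convergence
occurs in a two-dimensional invariant subspace and then analyze that subspace.
We prove the same bound under the same assumptions with neither step. The proof
takes the inner product of the iteration with one explicit vector, and uses only
the Cauchy--Schwarz inequality and $2pq\le p^2+q^2$. With other constants, it
also gives Neymeyr's upper bound for preconditioned steepest descent.
\end{abstract}

\section{Introduction}

A preconditioner for a large linear system $Ax=f$ is an approximation $T$ to
$A^{-1}$ that is cheap to apply. Let $A$ be symmetric positive definite, and
let the $A$-norm of $I-TA$ be at most $\gamma<1$. Then the step
$x'=x-T(Ax-f)$ multiplies the $A$-norm of the error by at most $\gamma$,
however large the system is.

The same $T$ can be used to compute the smallest eigenvalue of
$Ax=\lambda Bx$, where $B$ is also symmetric positive definite. Replacing the
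residual of the linear system by that of the eigenvalue problem gives
\begin{equation}\label{e.pinvit}
x'=x-T\bigl(Ax-\lambda(x)Bx\bigr),\qquad \lambda(x)=\frac{x^TAx}{x^TBx},
\end{equation}
which is known as preconditioned inverse iteration. This step is nonlinear in
$x$, and its analysis has been much harder than that of its linear counterpart.

Convergence rate bounds for preconditioned eigensolvers that are uniform in the
problem size go back to D'yakonov; see \cite{D96}. Neymeyr \cite{N01} obtained
sharp bounds for \eqref{e.pinvit} from the geometry of the set of all possible
next iterates. Knyazev and Neymeyr \cite{KN03} derived the compact bound stated
below as Theorem~\ref{t.main}, and later gave it a shorter proof by integrating
a gradient flow \cite{KN09}. More recent work treats a variant of the iteration
by Riemannian optimization \cite{AKSV24}, and inexact steps in low-rank formats
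\cite{BKP26}.

The simplest earlier proof of Theorem~\ref{t.main} that we know is due to
Argentati, Knyazev, Neymeyr, Ovtchinnikov, and Zhou \cite{AKNOZ}. Like its
predecessors, it locates the worst case. It shows that a constrained minimizer
exists and is regular, writes down the Karush--Kuhn--Tucker conditions, and
determines the signs of certain combinations of the multipliers. A cubic
equation then confines the minimizer to the span of two eigenvectors. A planar
estimate and a monotonicity argument in the two eigenvalues finish the proof.

In this paper we estimate an arbitrary step directly. We split the spectrum at
the current Rayleigh quotient and attach to every vector two weighted sums of
squares, one for each part of the spectrum. For the current iterate the two
sums are equal. One test vector shows that for the next iterate their ratio is
at most the square of the convergence factor (Lemma~\ref{l.key}), and this
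implies the bound (Lemma~\ref{l.ratio}). There is no optimization problem, no
differentiation, and no reduction of the dimension.

Several ingredients are borrowed. The normalization and the ball of possible
iterates in Section~\ref{s.bound} come from \cite{N01,KN03,KN09}. Splitting a
vector into two spectral parts is classical for the power method; see
\cite{ZN19} for an orthogonal splitting in the analysis of block preconditioned
methods. Deriving a quadratic inequality by adding multiples of quadratic
constraints is the idea of the S-procedure \cite{PT07}, although we need no
theorem from that theory. Our contribution is Lemma~\ref{l.key} and its proof.
No outside result beyond the diagonalization of a symmetric matrix is used.

\section{Convergence rate bound}\label{s.bound}

Let $A$ and $B$ be real symmetric positive definite $n\times n$ matrices. As in
\cite{KN03,KN09,AKNOZ}, we work with $\mu=1/\lambda$. Thus
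$\mu_1>\dots>\mu_m>0$ are the distinct eigenvalues of $Bx=\mu Ax$, of any
multiplicities, and $\mu(x)=x^TBx/x^TAx$ is to be increased. Step
\eqref{e.pinvit} becomes
\begin{equation}\label{e.step}
x'=x+\frac1{\mu(x)}\,T\bigl(Bx-\mu(x)Ax\bigr).
\end{equation}
The only assumption on the real matrix $T$ is
\begin{equation}\label{e.T}
\bigl\|I-A^{1/2}TA^{1/2}\bigr\|\le\gamma<1 .
\end{equation}
Here $\|\cdot\|$ denotes the Euclidean norm of a vector and the largest
singular value of a matrix, and $(\cdot,\cdot)$ denotes the Euclidean inner
product. We prove the following result of \cite{KN03,KN09} in the form given in
\cite{AKNOZ}, where $T$ may be nonsymmetric.

\begin{theorem}\label{t.main}
Let $T$ satisfy \eqref{e.T}, let $\mu_{i+1}<\mu(x)<\mu_i$, and define $x'$ by
\eqref{e.step}. Then $x'\ne0$ and $\mu(x')>\mu(x)$. Moreover, either
$\mu(x')\ge\mu_i$ or
\begin{equation}\label{e.bound}
0<\frac{\mu_i-\mu(x')}{\mu(x')-\mu_{i+1}}
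\le\sigma^2\,\frac{\mu_i-\mu(x)}{\mu(x)-\mu_{i+1}},
\qquad \sigma=\gamma+(1-\gamma)\frac{\mu_{i+1}}{\mu_i}.
\end{equation}
\end{theorem}

We first change the basis. Choose an orthogonal matrix $Q$ such that
$Q^TA^{-1/2}BA^{-1/2}Q$ is diagonal, and put $V=A^{-1/2}Q$. Replace
\[
x,\quad x',\quad A,\quad B,\quad T\qquad\text{by}\qquad
V^{-1}x,\quad V^{-1}x',\quad V^TAV,\quad V^TBV,\quad V^{-1}TV^{-T}.
\]
This preserves the eigenvalues, the Rayleigh quotients, and \eqref{e.step}. The
new preconditioner is $Q^TA^{1/2}TA^{1/2}Q$. Hence we may assume that
\[
A=I,\qquad B=\operatorname{diag}(t_1,\dots,t_n),\qquad \|I-T\|\le\gamma .
\]
From now on $x$ is fixed, and we abbreviate
\[
a=\mu_i,\qquad b=\mu_{i+1},\qquad \kappa=\mu(x),\qquad r=Bx-\kappa x .
\]
So $b<\kappa<a$, and no $t_j$ lies strictly between $b$ and $a$. The
preconditioner enters the proof only through the following known observation.

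\begin{lemma}\label{l.ball}
The vector $y=\kappa x'$ is nonzero and satisfies $\|Bx-y\|\le\gamma\|r\|$.
\end{lemma}

\begin{proof}
By \eqref{e.step}, $Bx-y=(I-T)r$, which gives the inequality. Since $(r,x)=0$,
we have $\|Bx\|^2=\|r\|^2+\kappa^2\|x\|^2>\|r\|^2$. Therefore $y=0$ would
violate that inequality.
\end{proof}

\section{The special case with $\gamma=0$: the power method}\label{s.power}

We now introduce the two sums used for every $\gamma$, and illustrate them on
the power method. Split the indices into $J_+=\{j: t_j\ge a\}$ and
$J_-=\{j: t_j\le b\}$, and put
\[
d_j=|t_j-\kappa|>0,\qquad
P(v)=\sum_{j\in J_+}d_jv_j^2,\qquad N(v)=\sum_{j\in J_-}d_jv_j^2 .
\]
These are the positive and negative parts of the quadratic form of
$B-\kappa I$:
\begin{equation}\label{e.PN}
P(v)-N(v)=\bigl(\mu(v)-\kappa\bigr)\|v\|^2\qquad(v\neq0).
\end{equation}
In particular, $P(x)=N(x)$. The next lemma shows that it suffices to bound the
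ratio $N/P$ at the next iterate.

\begin{lemma}\label{l.ratio}
Let $y\ne0$ and $0\le\sigma<1$, and suppose that $N(y)\le\sigma^2P(y)$. Then
$\nu=\mu(y)$ satisfies
\[
\nu>\kappa\qquad\text{and}\qquad
\frac{a-\nu}{\nu-b}\le\sigma^2\,\frac{a-\kappa}{\kappa-b}.
\]
\end{lemma}

\begin{proof}
Write $P=P(y)$ and $N=N(y)$. Since $P+N>0$ and $N\le\sigma^2P$, we have $P>0$
and $P>N$. Thus $\nu>\kappa$ by \eqref{e.PN}. Since $d_j\ge a-\kappa$ on $J_+$
and $d_j\ge\kappa-b$ on $J_-$,
\[
P-N=(\nu-\kappa)\|y\|^2
\le(\nu-\kappa)\Bigl(\frac{P}{a-\kappa}+\frac{N}{\kappa-b}\Bigr).
\]
Collecting the terms with $P$ on the left and those with $N$ on the right gives
\[
\frac{a-\nu}{a-\kappa}\,P\le\frac{\nu-b}{\kappa-b}\,N
\le\sigma^2\,\frac{\nu-b}{\kappa-b}\,P .
\]
It remains to multiply by the positive number $(a-\kappa)/((\nu-b)P)$.
\end{proof}

If $\gamma=0$, then $y=\kappa x'=Bx$ is a step of the power method, and
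\[
N(y)\le b^2N(x)=b^2P(x)\le(b/a)^2P(y).
\]
Lemma~\ref{l.ratio} now gives Theorem~\ref{t.main} with $\sigma=b/a$. For the
history of this case, see \cite{K86} and \cite[Section~3]{AKNOZ}.

For $\gamma>0$, the error $Bx-y$ can be distributed between $J_+$ and $J_-$ in
any proportion. It may decrease $P(y)$, increase $N(y)$, or do some of each. The
test vector of the next section accounts for both effects at once.

\section{The general case with $\gamma\in[0,1)$: the preconditioned eigensolver}
\label{s.general}

\begin{lemma}\label{l.key}
Let the numbers $c>0$ and $0\le\sigma\le1$ satisfy
\begin{equation}\label{e.sep}
\sigma t_j-\gamma d_j\ge c\quad(j\in J_+),\qquad\quad
|t_j|+\gamma d_j\le c\quad(j\in J_-).
\end{equation}
If $\|Bx-y\|\le\gamma\|r\|$, then $N(y)\le\sigma^2P(y)$.
\end{lemma}

\begin{proof}
Put $z=y/c$, and define the test vector $w$ by
\[
w_j=\sigma d_jx_j\quad(j\in J_+),\qquad\quad w_j=-d_jz_j\quad(j\in J_-).
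\]
By the Cauchy--Schwarz inequality,
$2(w,Bx-cz)\le2\gamma\|w\|\,\|r\|\le\gamma\|w\|^2+\gamma\|r\|^2$.
Since $r_j^2=d_j^2x_j^2$, this can be written as
\[
2c\,(w,z)\ge\sum_{j=1}^n q_j,\qquad
q_j=2t_jw_jx_j-\gamma w_j^2-\gamma d_j^2x_j^2 .
\]
Using \eqref{e.sep}, with $1+\sigma^2\le2$ in the first line and
$2|x_jz_j|\le x_j^2+z_j^2$ in the second, we get
\begin{align*}
q_j&=d_j\bigl(2\sigma t_j-(1+\sigma^2)\gamma d_j\bigr)x_j^2
   \;\ge\;2c\,d_jx_j^2 &&(j\in J_+),\\
q_j&=-d_j\bigl(2t_jx_jz_j+\gamma d_j(x_j^2+z_j^2)\bigr)
   \;\ge\;-c\,d_j(x_j^2+z_j^2) &&(j\in J_-).
\end{align*}
Summing, dividing by $c$, and recalling that $N(x)=P(x)$, we obtain
\[
2(w,z)\ge2P(x)-N(x)-N(z)=P(x)-N(z).
\]
On the other hand, by the definition of $w$ and
$2\sigma x_jz_j\le x_j^2+\sigma^2z_j^2$,
\[
2(w,z)=\sum_{j\in J_+}2\sigma d_jx_jz_j-2N(z)\le P(x)+\sigma^2P(z)-2N(z).
\]
The last two displays give $N(z)\le\sigma^2P(z)$. Multiply by $c^2$.
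\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}]
Take $\sigma=\gamma+(1-\gamma)b/a\in(\gamma,1)$ and
$c=(1-\gamma)b+\gamma\kappa>0$. Since $(\sigma-\gamma)a=(1-\gamma)b$ and all
$t_j$ are positive,
\begin{align*}
\sigma t_j-\gamma d_j&=(\sigma-\gamma)t_j+\gamma\kappa\ge c &&(t_j\ge a),\\
|t_j|+\gamma d_j&=(1-\gamma)t_j+\gamma\kappa\le c &&(t_j\le b).
\end{align*}
So \eqref{e.sep} holds. By Lemmas~\ref{l.ball} and~\ref{l.key}, the vector
$y=\kappa x'$ is nonzero and $N(y)\le\sigma^2P(y)$. As $\mu(y)=\mu(x')$,
Lemma~\ref{l.ratio} gives $\mu(x')>\mu(x)$ and the upper bound in
\eqref{e.bound}. If $\mu(x')<\mu_i$, the left inequality in \eqref{e.bound}
follows from $\mu(x')>\mu(x)>\mu_{i+1}$.
\end{proof}

\section*{Conclusions}

The sharp bound for the fixed step size preconditioned eigensolver can be proved
without finding the worst case. One test vector turns the constraint on the
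preconditioner into a sum of terms, each involving a single eigenvalue. The
spectrum then enters through the two scalar conditions \eqref{e.sep}, and the
factor $\gamma+(1-\gamma)\mu_{i+1}/\mu_i$ is the value of $\sigma$ at which both
become equalities, with the same $c$, at the two ends of the spectral gap.

\section*{Appendix}

Neither remark below is needed for Theorem~\ref{t.main}. We keep the
normalization and notation of Sections~\ref{s.bound} and~\ref{s.power}.

\medskip\noindent
\textbf{I.} We check the known fact that $\sigma$ in \eqref{e.bound} cannot be
replaced by a smaller number independent of $x$ and $T$. Let $u$ and $v$ be unit
eigenvectors for $a$ and $b$. If $\alpha\neq0$, the Rayleigh quotient $\rho$ of
$\alpha u+\beta v$ satisfies $(a-\rho)/(\rho-b)=\beta^2/\alpha^2$. Take
$x=u+\varepsilon v$ with $\varepsilon>0$, and $T=(1-\gamma)I$. Then
$\kappa x'=(1-\gamma)Bx+\gamma\kappa x$, so
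\[
\frac{a-\mu(x')}{\mu(x')-b}
=\left(\frac{(1-\gamma)b+\gamma\kappa}{(1-\gamma)a+\gamma\kappa}\right)^{2}
\frac{a-\kappa}{\kappa-b}.
\]
As $\varepsilon\to0$, we have $\kappa\to a$, and the squared factor tends to
$\sigma^2$.

\medskip\noindent
\textbf{II.} Preconditioned steepest descent takes as its next iterate a
maximizer of $\mu(\cdot)$ on $\operatorname{span}\{x,Tr\}$. We show that, under
the assumptions of Theorem~\ref{t.main}, this iterate satisfies the conclusion
of that theorem with $\sigma$ replaced by
\[
\tilde\sigma=\frac{\eta+\gamma(2-\eta)}{(2-\eta)+\gamma\eta},
\qquad \eta=\frac{\mu_{i+1}-\mu_m}{\mu_i-\mu_m}.
\]
For symmetric positive definite $T$, this bound is due to Neymeyr
\cite[Theorem~2.2]{N12}, whose proof uses a reduction to three dimensions. He
also proves its sharpness, which we do not treat.

The function $\rho\mapsto(a-\rho)/(\rho-b)$ decreases for $\rho>b$, so it is
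enough to find one vector in $\operatorname{span}\{x,Tr\}$ that satisfies the
conclusion. As in the classical argument for $\gamma=0$
\cite[\S\S1.2--1.3]{K86}, we use a shifted step. Put
\[
h=\tfrac12(1-\gamma)(b-\mu_m),\qquad s=\mu_m+h,\qquad
c=h+\gamma(\kappa-\mu_m),\qquad x'=x+\frac{Tr}{\kappa-s}.
\]
Here $\mu_m\le s\le b<\kappa$, and $x'$ is step \eqref{e.step} for the matrix
$B-sI$. The shift does not change $r$, $d_j$, $P$, $N$, or the quotients in
\eqref{e.bound}. The proofs of Lemmas~\ref{l.ball}, \ref{l.ratio},
and~\ref{l.key} do not use the signs of the $t_j$, and the first needs only a
nonzero Rayleigh quotient, which is now $\kappa-s$. Hence all three apply to
$B-sI$, with $y=(\kappa-s)x'$.

It remains to check \eqref{e.sep} with $t_j-s$ in place of $t_j$. We have
\[
\tilde\sigma=\frac{\gamma(a-\mu_m)+h}{a-\mu_m-h}\in[\gamma,1),
\]
because $0\le2h<(1-\gamma)(a-\mu_m)$. The function
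$\tilde\sigma(t-s)-\gamma(t-\kappa)$ is therefore nondecreasing in $t$, and it
equals $c$ at $t=a$. This is the first condition. The function
$|t-s|+\gamma(\kappa-t)$ is convex and equals $c$ at both $t=\mu_m$ and $t=b$.
This is the second. If $c>0$, Lemma~\ref{l.key} gives
$N(y)\le\tilde\sigma^2P(y)$. If $c=0$, then $\gamma=0$ and $s=b=\mu_m$, so
$y=(B-bI)x$ and $N(y)=0$. In both cases Lemma~\ref{l.ratio} completes the proof.

\end{document}
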